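\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\ran}{\operatorname{range}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Lumping Is Complete for LeakyReLU Networks under Training}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Lumping reduces a neural network without data and without changing its function. Other exact reductions exist, however, and deciding whether two deep networks compute the same function is coNP-hard.

We show that lumping becomes complete once the behaviour of a network includes the way it learns. Take two LeakyReLU networks of any depths, widths and weights, one of which is not constant. They make the same predictions after every run of stochastic gradient descent (SGD) if and only if they have the same minimal quotient under proportional strict lumpability. This equivalence is therefore decidable in polynomial time, and the quotient is the unique smallest network with the given behaviour.

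The same proof determines what a network can learn from given initial weights. Up to approximation, it can learn exactly the functions of the architecture of its quotient.
\end{abstract}

\section{Introduction}
A theory of quotients for a class of systems has to answer two questions. The first is \emph{soundness}: does the quotient preserve the behaviour? The second is \emph{completeness}: do all systems with the same behaviour have the same quotient? For deterministic automata the Myhill--Nerode theorem answers both, and it yields a unique minimal system and an efficient equivalence test.

Ressi, Romanello, Piazza and Rossi~\cite{ressi} carried this programme from Markov chains to neural networks with ReLU and LeakyReLU activations. Their quotient merges neurons whose incoming weights are proportional, and they suggest that no weaker relation permits an exact removal. As long as behaviour means the input-output function, however, lumping is not complete. For the LeakyReLU $\sigma$, the network
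\[
\sigma(x)-\sigma(-x)+\sigma(x+1)-\sigma(-x-1)
\]
has no two positively proportional neurons, yet two neurons compute the same function. Unless $\mathrm P=\mathrm{NP}$, no efficient normal form can repair this, since functional equivalence is coNP-hard with two hidden layers~\cite{stargalla}.

A network is also trained and fine-tuned. We regard it as a transition system whose actions are batches of examples and whose observations are predictions. For LeakyReLU networks that are not constant, we prove the following.
\begin{itemize}
\item Two networks cannot be told apart by SGD exactly when they have the same minimal quotient under a two-sided form of proportional lumpability (Theorem~\ref{complete}).
\item That quotient is the unique smallest network with the same behaviour, and equivalence is decidable in polynomial time (Corollary~\ref{cor}). No exact compression that commutes with training can do better.
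\item Lumpability is the only data-independent limit on the functions that SGD can approximate (Theorem~\ref{reach}).
\end{itemize}
We make no genericity assumption and place no restriction on depth or width. This is essential, because lumpable weights are not generic. The completeness proof needs a positive slope on the negative half-line, however small, so it does not cover plain ReLU.

Section~\ref{related} discusses earlier results and Section~\ref{prel} fixes the notation. Section~\ref{lumping} introduces the quotient and states the theorems. The two main ones are proved in Section~\ref{proofs}, and Section~\ref{concl} lists what remains open.

\section{Related Work}\label{related}
Prabhakar~\cite{prabhakar} reduces networks by bisimulation, and~\cite{ressi} adds proportionality. Both works show minimality among the quotients they define, rather than among all equivalent networks.

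Functional equivalence is completely understood for $\tanh$ networks~\cite{vlacic}. For ReLU networks there is a description through \L ukasiewicz logic~\cite{zhang}. Almost all architectures have an open set of identifiable weights~\cite{grillo}, and there is a polynomial-time equivalence test for generic three-layer bottleneck networks~\cite{gegenfurtner}.

The closest works concern sets of weights that training cannot leave. Duplicated neurons give such sets~\cite{simsek}. Joudaki et al.~\cite{joudaki} prove that any partition with equal row sums and equal column sums is preserved by SGD, and they identify this as a cause of loss of plasticity. Our Theorem~\ref{sound} is a routine weighted version of their result. Our contribution is the converse. Zhao, Luo and Zhang~\cite{zhao} classify the data-independent invariant manifolds of gradient flow for generic two-layer analytic networks, and leave deep networks open. Theorem~\ref{reach} treats the analogous question for discrete steps and LeakyReLU, at every depth. Gradient flow also has conservation laws~\cite{marcotte}, which discrete steps need not respect.

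Three ideas in the proof have precedents. Choosing a reachable set of maximal dimension is classical in control theory~\cite{krener}. Lemma~\ref{overlap} uses the rank-one alignment of gradient flow in linear networks~\cite{ji}, obtained by the normalized-margin argument of~\cite{lyu}. Isolating a neuron by comparing the two sides of its kink is standard in model extraction~\cite{milli,rolnick}. Here we use that comparison to change the weights.

\section{Preliminaries}\label{prel}
We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tuples of matrices. For a vector $h$ and a matrix $P$ we put $\tilde h=(h,1)$ and $\tilde P=\operatorname{diag}(P,1)$.

\subsection*{Neural Networks}
Fix $0<\alpha<1$ and let $\sigma(t)=\max\{t,\alpha t\}$ act entrywise.

\begin{definition}[Neural Network]
A \emph{network} is a tuple $\theta=(M_1,\dots,M_k)$ of real matrices $M_\ell=[W_\ell\ \,b_\ell]$ of size $n_\ell\times(n_{\ell-1}+1)$. On input $h_0=x$ it computes $z_\ell=M_\ell\tilde h_{\ell-1}$, and $h_\ell=\sigma(z_\ell)$ in the \emph{hidden} layers $0<\ell<k$. Its function is $\sem\theta(x)=z_k$.
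\end{definition}

A \emph{pattern} is a tuple $D=(D_1,\dots,D_{k-1})$ of diagonal matrices with diagonal entries in $\{\alpha,1\}$. The pattern of an input has entry $1$ exactly at the neurons $v$ with $z_v>0$. For any pattern $D$, input $h_0=x$ and $\delta_k=c\in\R^{n_k}$, put
\[
z_\ell=M_\ell\tilde h_{\ell-1},\qquad h_\ell=D_\ell z_\ell,\qquad
\beta_\ell=W_{\ell+1}^T\delta_{\ell+1},\qquad \delta_\ell=D_\ell\beta_\ell .
\]
The gradient of $c\cdot z_k$ with respect to $\theta$ is
\[
g_D(\theta,x,c)=\big(\delta_\ell\tilde h_{\ell-1}^T\big)_{\ell=1}^k .
\]
It is polynomial in $\theta$, affine in $x$ and linear in $c$.

Fix a learning rate $\eta>0$ and a batch size $B\ge4$. An \emph{SGD step} for the squared loss on a batch $(x_i,o_i)_{i=1}^B$ is
\begin{equation}\label{step}
\theta\ \mapsto\ \theta+\sum_{i}g_{D^i}(\theta,x_i,c_i),\qquad c_i=\eta\big(o_i-\sem\theta(x_i)\big),
\end{equation}
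where $D^i$ is the pattern of $x_i$. Inputs and labels are arbitrary real vectors. A network is \emph{reachable} from $\theta$ if finitely many steps lead to it.

\begin{definition}[Training Equivalence]
Two networks with the same numbers of inputs and outputs are \emph{training equivalent} if they compute the same function after every common finite sequence of batches, including the empty one.
\end{definition}

\subsection*{Lumpability}
A partition of the states of a Markov chain is \emph{exactly} lumpable if equivalent states receive the same total rate from each class. It is \emph{ordinarily} lumpable if they send the same total rate to each class, and \emph{strictly} lumpable if both conditions hold~\cite{buchholz}. Equivalently, the span of the indicator vectors of the classes is invariant under the generator, its transpose, or both.

The proportional versions replace indicator vectors by weighted ones. A \emph{block space} is the span of nonnegative vectors with disjoint supports. Equivalently, it is the solution set of equations of the forms $p_v=0$ and $p_u=\kappa p_v$ with $\kappa>0$. Hence block spaces are closed under intersection. The least block space containing the columns of a matrix is found by grouping its nonzero rows into classes of positive multiples.

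\section{Lumping Neural Networks under Training}\label{lumping}
Training sends signals in both directions, so it calls for strict lumpability.

\begin{definition}[Proportional Strict Lumping]
Let $P_0,\dots,P_k$ be nonnegative matrices with orthonormal columns, where $P_0$ and $P_k$ are identities. We say that $P$ \emph{lumps} $\theta$ to the \emph{quotient} $\hat\theta=(\hat M_1,\dots,\hat M_k)$ if, for $1\le\ell\le k$,
\begin{equation}\label{lump}
M_\ell\tilde P_{\ell-1}=P_\ell\hat M_\ell,\qquad W_\ell^TP_\ell=P_{\ell-1}\hat W_\ell^T .
\end{equation}
\end{definition}

The columns of $P_\ell$ have disjoint supports, which are the classes of merged neurons. Neurons with a zero row are deleted. We allow empty layers, which arise only for constant networks. The first equation is the proportional exact lumpability of~\cite{ressi}, with the sums over a class weighted as in their reduced network. The second is its counterpart for outgoing weights.

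The \emph{lift} of a tuple $X$ of the same shape as $\hat\theta$ is $\Lambda_P(X)=(P_\ell X_\ell\tilde P_{\ell-1}^T)_\ell$. By orthonormality,
\begin{equation}\label{lift}
P\text{ lumps }\theta\text{ to }\hat\theta\quad\Longrightarrow\quad
P\text{ lumps }\theta+\Lambda_P(X)\text{ to }\hat\theta+X .
\end{equation}

\begin{theorem}\label{sound}
If $P$ lumps $\theta$ to $\hat\theta$, then on every batch the increment of $\theta$ is the lift of the increment of $\hat\theta$. The two networks are training equivalent.
\end{theorem}
\begin{proof}
Each row of $P_\ell$ has at most one nonzero entry, and that entry is positive. So $\sigma(P_\ell z)=P_\ell\sigma(z)$. The first equation in \eqref{lump} now gives $z_\ell=P_\ell\hat z_\ell$, $h_\ell=P_\ell\hat h_\ell$ and $D_\ell P_\ell=P_\ell\hat D_\ell$ on every input. In particular the outputs agree, and so do the $c_i$. The second equation gives $\delta_\ell=P_\ell\hat\delta_\ell$, by downward induction. Thus gradients are lifts, and \eqref{lift} lets us iterate.\qed
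\end{proof}

\begin{theorem}\label{minimal}
Every network has a \emph{minimal quotient}, unique up to reordering hidden neurons, which is a quotient of all its quotients. For rational weights, the ranges of the corresponding $P_\ell$ can be computed in polynomial time. Whether two networks have a common quotient can also be decided in polynomial time.
\end{theorem}
\begin{proof}
Through $U_\ell=\ran P_\ell$, lumpings correspond to families of block spaces in which $U_0$ and $U_k$ are the full spaces and
\begin{equation}\label{closed}
b_\ell\in U_\ell,\qquad W_\ell U_{\ell-1}\subseteq U_\ell,\qquad W_\ell^TU_\ell\subseteq U_{\ell-1}.
\end{equation}
Such families are closed under intersection, and the least one defines the minimal quotient. If $P$ lumps $\theta$ to $\hat\theta$, multiplication by $P_\ell$ identifies the families of $\hat\theta$ with the families of $\theta$ contained in $(\ran P_\ell)_\ell$. So $\theta$ and $\hat\theta$ have the same minimal quotient.

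To compute it, start with $U_\ell=0$ in the hidden layers. Repeatedly enlarge a hidden $U_\ell$ to the least block space that also contains $b_\ell$, $W_\ell U_{\ell-1}$ and $W_{\ell+1}^TU_{\ell+1}$. The number of proper enlargements is at most the number of neurons. Each new basis vector is, up to sign, a generator restricted to a class. After clearing the denominators of the weights, bit lengths therefore grow only additively.

Two networks with a common quotient have equal depth. In that case run the procedure with weights $\operatorname{diag}(W_\ell,W'_\ell)$ and biases $(b_\ell,b'_\ell)$, taking for $U_0$ and $U_k$ the diagonal spaces $\{(p,p)\}$. Accept if the result satisfies all of \eqref{closed} and each basis vector $(p,p')$ has $|p|=|p'|$. If $P,P'$ give a common quotient, the ranges of the stacked matrices $\binom{P_\ell}{P'_\ell}$ satisfy \eqref{closed}, and all their vectors have $|p|=|p'|$. They contain the computed family, so we accept. Conversely, normalizing the basis of an accepted family gives $P,P'$ satisfying \eqref{lump} with the same $\hat M_\ell$.\qed
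\end{proof}

\begin{example}
Take zero biases and
\[
W_1=\begin{pmatrix}1\\1\\1\end{pmatrix},\qquad
W_2=\begin{pmatrix}2&7&6\\9&5&1\\4&3&8\end{pmatrix},\qquad
W_3=\begin{pmatrix}1&1&1\end{pmatrix}.
\]
The minimal quotient is the chain with weights $\sqrt3,15,\sqrt3$. If $W_3$ is changed to $(1\ 1\ 2)$, a chain still computes the same function, but the network is now its own minimal quotient.
\end{example}

Our main result is the converse of Theorem~\ref{sound}.

\begin{theorem}[Completeness]\label{complete}
Let $\sem\theta$ be nonconstant. A network $\theta'$, of any depth and widths, is training equivalent to $\theta$ if and only if the two have the same minimal quotient, up to reordering hidden neurons.
\end{theorem}

Together with Theorem~\ref{minimal} this gives the following.

\begin{corollary}\label{cor}
Let $\sem\theta$ be nonconstant. Every network training equivalent to $\theta$ has the depth of the minimal quotient of $\theta$ and at least as many neurons in each layer. If all the widths agree, it is that quotient up to reordering. For nonconstant networks with rational weights, training equivalence is decidable in polynomial time.
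\end{corollary}

\begin{theorem}[Reachability]\label{reach}
Let $\sem\theta$ be nonconstant, and let $P$ lump $\theta$ to its minimal quotient $\hat\theta$.
\begin{enumerate}
\item[(a)] The networks reachable from $\theta$ lie in the affine space $\theta+\ran\Lambda_P$ and include a nonempty open subset of it.
\item[(b)] The functions of these networks form a dense subset, for locally uniform convergence, of the functions of all networks with the architecture of $\hat\theta$.
\end{enumerate}
\end{theorem}

\begin{remark}
Constant networks have to be excluded. Deciding whether a ReLU network with two hidden layers computes zero is coNP-hard~\cite{stargalla}. The same holds here, because $\max\{t,0\}=(\sigma(t)+\alpha\sigma(-t))/(1-\alpha^2)$. Feed such a network into one further hidden neuron, with output weight and output bias zero. If it computes zero, only the output bias is ever trained. Otherwise one step can make the new neuron affect the output. So training equivalence to the all-zero network is coNP-hard.
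\end{remark}

\section{Proofs of Completeness and Reachability}\label{proofs}
We train two equivalent networks side by side until their weights satisfy as few polynomial equations as possible. We then match their layers, starting from the input. Four examples placed around a kink let us change one class of neurons while leaving the later layers fixed. A layer controlled in this way can supply any input to the next layer, whose kinks thus become accessible in turn.

\subsection*{Typical States}
Fix a training equivalent pair $s_0=(\theta_0,\theta'_0)$ with nonconstant function. A \emph{state} is a pair $s=(\theta,\theta')$ with the same two architectures. At a state reachable from $s_0$ the two functions agree. So the vectors $c_i$ in \eqref{step} are the same for both networks, and we can choose them freely through the labels. From now on, patterns and gradients refer to both networks, and a neuron may belong to either.

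A pattern \emph{occurs} at $s$ if it is the pattern of all inputs in some nonempty open set. A step is \emph{regular} if the patterns of all its inputs occur.

Let $\mu(s)$ be the least number of hidden neurons in a common quotient of $\theta$ and $\theta'$, or $\infty$ if there is none. We must show that $\mu(s_0)<\infty$. The matrices $P_\ell$ range over finitely many compact sets, so the condition $\mu(s)\ge\mu(s_0)$ is open. Call $s$ \emph{proper} if it is reachable, satisfies this condition, and has nonconstant function. A step with small $c_i$ from a proper state leads to a proper state.

For a countable field $\F\subset\R$ and a real tuple $s$, let $I_\F(s)$ be the prime ideal of polynomials over $\F$ that vanish at $s$. A tuple is \emph{free} over $\F$ if its entries are algebraically independent over $\F$. Free tuples are dense. We use two standard facts.
\begin{itemize}
\item[(F1)] If $\psi$ is a polynomial map over $\F'\supseteq\F$ and $p$ is free over $\F'$, then $I_\F(\psi(p))\subseteq I_\F(\psi(p'))$ for every real $p'$.
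\item[(F2)] If $I_\F(s')\subsetneq I_\F(s)$, then $s'$ has larger transcendence degree over $\F$ than $s$.
\end{itemize}

\begin{lemma}\label{typical}
There are an ideal $I$ and a countable field $\F$, algebraically closed in $\R$ and containing $\alpha$ and the entries of $s_0$, with the following properties. Call a proper state \emph{typical} if $I_\F(s)=I$. Typical states exist, and:
\begin{enumerate}
\item[(a)] Every polynomial in $I$ vanishes after a regular step from a typical state.
\item[(b)] Let $\kappa$ be a rational function over $\F$ defined at typical states. Suppose regular steps from typical states leave it unchanged whenever it remains defined. Then its value at typical states is a constant in $\F$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with any such field, and let $I$ be the ideal of a proper state of maximal transcendence degree. Consider a regular step from a typical $s$. Let $s'$ be the result of another step with the same patterns, with data $(x_i,c_i)$ free over $\F(s)$ and with small $c_i$. Then $s'$ is proper. Setting $c_i=0$ in (F1) gives $I_\F(s')\subseteq I$, and equality follows from (F2) and maximality. Applying (F1) to the data of the given step proves (a).

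Among all pairs $(\F,I)$ that have typical states and satisfy (a), choose one whose typical states have the least transcendence degree $d$. Suppose that $\kappa(s_1)\notin\F$ for some typical $s_1$. Let $\F'$ be the algebraic closure of $\F(\kappa(s_1))$ in $\R$, and put $I'=I_{\F'}(s_1)$. Then $s_1$ has transcendence degree $d-1$ over $\F'$.

Any proper $s$ with $I_{\F'}(s)=I'$ is typical and has $\kappa(s)=\kappa(s_1)$. Form $s'$ as above, with data free over $\F'(s)$. By (a) and (F1) we have $I_\F(s')=I$, and by hypothesis $\kappa(s')=\kappa(s_1)$. So $s'$ also has degree $d-1$ over $\F'$, and (F1) and (F2) give $I_{\F'}(s')=I'$. As before, $(\F',I')$ satisfies (a). This contradicts the choice of $d$.\qed
\end{proof}

For a hidden layer $j$ of either network, put $\omega_j=\delta_j^TD_jh_j$. These quantities govern the leading terms of a large step.

\begin{lemma}\label{overlap}
Let $I_\F(s)=I$ and let $D$ be any pattern. In each of the two networks, the matrix $J_D=W_kD_{k-1}\cdots D_1W_1$ is nonzero, and every $\omega_j$ is a nonzero polynomial in $(x,c)$. In particular, both functions are nonconstant.
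\end{lemma}
\begin{proof}
The claim depends only on $I$, so let $\theta$ be a component of a typical state. Some occurring pattern $E$ has $J_E(\theta)\ne0$. Choose rational $r,c$ such that $\varphi=c^TJ_E\,r$ is positive at $\theta$. The polynomial $\varphi$ is homogeneous of degree $k$, and
\[
\nabla\varphi=g_E(\cdot,r,c)-g_E(\cdot,0,c).
\]
Let $p\in I_\F(\theta)$. By Lemma~\ref{typical}(a), $\nabla p(\theta)\cdot g_E(\theta,x,c)=0$ for $x$ in an open set, and hence for all $x$. So $\nabla p\cdot\nabla\varphi\in I_\F(\theta)$. Consider the solution of
\[
\dot\vartheta=|\vartheta|^{2-k}\nabla\varphi(\vartheta),\qquad \vartheta(0)=\theta .
\]
Along it, a finite set of generators of $I_\F(\theta)$ satisfies a linear differential equation with zero initial value. Thus the whole ideal vanishes along the solution.

Put $\nu=\vartheta/|\vartheta|$. Euler's identity gives
\[
\dot\nu=\nabla\varphi(\nu)-k\varphi(\nu)\nu,\qquad
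\tfrac{d}{dt}\varphi(\nu)=|\dot\nu|^2,\qquad
\tfrac{d}{dt}\log|\vartheta|=k\varphi(\nu).
\]
So the solution exists for all $t\ge0$, and $|\vartheta|\to\infty$. Since $\varphi(\nu)$ is bounded, along some sequence $t\to\infty$ the direction $\nu$ converges to a point $\nu^*$ with $\nabla\varphi(\nu^*)=k\varphi(\nu^*)\nu^*$ and $\varphi(\nu^*)>0$.

Hence $\nu^*$ has zero biases. Its $\ell$-th weight matrix is a nonzero multiple of $\delta_\ell h_{\ell-1}^T$, computed at $(\nu^*,r,c)$ with pattern $E$. In a hidden layer this makes $h_\ell$ parallel to $E_\ell\delta_\ell$, and $\delta_\ell$ parallel to $E_\ell h_\ell$. So $\delta_\ell$ is an eigenvector of $E_\ell^2$, and therefore of the positive definite matrix $E_\ell$. It follows that the weight matrices of $\nu^*$ are nonzero multiples of $\mathbf u_\ell\mathbf u_{\ell-1}^T$, for some unit vectors $\mathbf u_0,\dots,\mathbf u_k$.

Every $D_\ell$ is positive definite, so $J_D(\nu^*)\neq0$. Likewise $\omega_j(\nu^*,\mathbf u_0,\mathbf u_k)$ is a nonzero multiple of $\mathbf u_j^TD_j^3\mathbf u_j>0$. Both expressions have degree $k$ in the parameters. Their terms of lower degree contain a bias and vanish at $\nu^*$. Therefore neither expression vanishes along the whole solution. So the entries of $J_D$ are not all in $I_\F(\theta)$, and neither are the coefficients of $\omega_j$.\qed
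\end{proof}

\subsection*{The Induction}
We say that layer $j$ is \emph{matched} if it is hidden in both networks and there are nonnegative matrices $P_j,P'_j$ over $\F$, with the same positive number of orthonormal columns, such that the following hold at every typical state $s$. Here $P_0$ and $P'_0$ are identities, and the earlier layers are assumed matched.
\begin{itemize}
\item[(H1)] Equations \eqref{lump} hold at layer $j$ in both networks, with the same $\hat M_j$.
\item[(H2)] For every occurring pattern and every $c$, we have $\beta_j\in\ran P_j$ and $\beta'_j\in\ran P'_j$.
\item[(H3)] $\hat M_j$ is free over the field generated by $\F$ and the layers after $j$ of both networks.
\item[(H4)] Suppose each row of $X$ is at least $256$ times as long as the corresponding row of $\hat M_j$. Then SGD leads from $s$ to typical states $s'$ in which the layers after $j$ are unchanged, $\hat M_j$ is arbitrarily close to $X$, and $\|s'\|_{j-1}\le\Phi_j(\|s\|_j+|X|)$.
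\end{itemize}
In (H4), $\Phi_j$ is a nondecreasing function independent of $s$, $X$ and the accuracy. The size $\|s\|_j$ is $|s|+\sum1/|\mathbf w|$, where $\mathbf w$ runs over the rows of $\hat W_1,\dots,\hat W_j$.

Fix $\ell\ge1$ and assume that layers $1,\dots,\ell-1$ are matched. The matrices $\hat M_1,\dots,\hat M_{\ell-1}$ compute a vector $y(x)\in\R^m$ such that $h_{\ell-1}=P_{\ell-1}y$ and $h'_{\ell-1}=P'_{\ell-1}y$. If $\ell=1$, then $y=x$. The \emph{tail} $T$ consists of
\[
A=M_\ell\tilde P_{\ell-1},\quad M_{\ell+1},\ \dots,\ M_k
\]
and the corresponding matrices of the second network. It is a pair of networks with input $y$. By (H3), $(\hat M_1,\dots,\hat M_{\ell-1})$ is free over $\F(T)$. Write $a_v$ for the row of $A$ or $A'$ that belongs to neuron $v$.

Let $\tau$ be the last basis vector of $\R^{m+1}$. For a fixed pattern we evaluate the tail at any $\xi\in\R^{m+1}$, by putting $z_\ell=A\xi$ and $\tilde h_j=(h_j,\tau\cdot\xi)$. For each neuron $w$ of the tail, $z_w$ is then a linear form in $\xi$, and $\delta_w$ is a linear form in $c$. Define $T^t$, in both networks, by
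\[
A^t=A+t\,\delta_\ell\,\xi^T,\qquad M_j^t=M_j+t\,\delta_j\tilde h_{j-1}^T\quad(j>\ell).
\]
If the pattern occurs at a typical state, then
\begin{equation}\label{inv}
I_\F(T)\subseteq I_\F(T^t)\qquad\text{for all real }t,\xi,c .
\end{equation}
Indeed, Lemma~\ref{typical}(a) gives this for $\xi=\tilde y(x)$, whenever $x$ has that pattern. Choose such an $x$ free over $\F(s)$. Then $y(x)$ is free over $\F(T)$: for $\ell>1$ this follows from the freeness of $\hat b_{\ell-1}$. So \eqref{inv} holds for all $\xi=(y,1)$, and by scaling and continuity for all $\xi$.

A superscript $t$ denotes a quantity computed in $T^t$ with the \emph{same} pattern and the same $c$. By downward induction on $j$, as $t\to\infty$,
\begin{equation}\label{lead}
\beta_j^t=t^{k-j}\big(|c|^2\,\omega_{j+1}\cdots\omega_{k-1}\,h_j+o(1)\big)\qquad(\ell\le j<k).
\end{equation}
The right side is evaluated at $(T,\xi,c)$. By Lemma~\ref{overlap}, each $\omega_i$ with $i\ge\ell$ is a nonzero polynomial in $(\xi,c)$.

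\begin{lemma}\label{nondeg}
Fix a pattern that occurs at a typical state. Let $u,v$ be hidden neurons of layer $\ell$, and let $w$ be a hidden neuron of a layer $j\ge\ell$.
\begin{enumerate}
\item[(a)] If the form $z_w$ is nonzero, so is the form $\beta_w$.
\item[(b)] If $a_v=0$, then $\delta_v=0$. If $a_v\ne0$, then $a_v$ is orthogonal to no nonzero vector of $\F^{m+1}$, and $a_u=\kappa a_v$ implies $\delta_u=\kappa\delta_v$.
\item[(c)] If $j>\ell$ and the forms $z_v,z_w$ are nonzero, they are not proportional.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $\beta_w=0$, then $\beta_w^t=0$ by \eqref{inv}. By \eqref{lead}, $h_w$ vanishes for a dense set of $\xi$.

(b) Let $p\in\F^{m+1}$ be nonzero and orthogonal to $a_v$. By \eqref{inv} it is orthogonal to $a_v+\delta_v\xi$ for every $\xi$. So $\delta_v=0$, and then $a_v=0$ by (a). This proves the first two claims. If $a_u=\kappa a_v$, then
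\[
0=a_u^t\wedge a_v^t=t\,(\kappa\delta_v-\delta_u)\,a_v\wedge\xi
\]
for every $\xi$. Since $m+1\ge2$, the last claim follows.

(c) Suppose that the two forms are proportional. We apply \eqref{inv} four times. Fix $c$ free over $\F(T)$. Then $\delta_v$ and $\delta_w$ are nonzero by (a), and the $\omega_i$ are nonzero linear forms in $\xi$. Let $A$, $\Delta=D_\ell$ and $\delta=\delta_\ell\neq0$ refer to the network containing $w$. Put $q=a_v/\delta_v$ and $N=A-\delta q^T$, so that
\[
a_v^t=\delta_v(q+t\xi),\qquad A^t=N+\delta(q+t\xi)^T .
\]
Write $G(Y)=Y^T\Delta^2Y+\tau\tau^T$.

\emph{Step 1.} Take $\xi$ with all $\omega_i\ne0$, and take $\zeta\perp\xi$. The vector
\[
\zeta_t=\zeta-\frac{q\cdot\zeta}{q\cdot\xi+t|\xi|^2}\,\xi
\]
is orthogonal to $a_v^t$, and $A^t\zeta_t=N\zeta_t\to N\zeta$. Proportionality persists in $T^t$. Propagating $\zeta_t$ forward, we get for large $t$
\[
0=z_w^t(\zeta_t)=t^{j-\ell}\Big(\delta_w\,\omega_{\ell+1}\cdots\omega_{j-1}\;\xi^T\big(A^T\Delta^2N+\tau\tau^T\big)\zeta+o(1)\Big).
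\]
This holds for a dense set of $\xi$ and all $\zeta\perp\xi$. So $A^T\Delta^2N+\tau\tau^T$ is a scalar matrix. Since $N$ and $A$ agree on $a_v^\perp$,
\begin{equation}\label{one}
G(A)\zeta\text{ is a multiple of }\zeta\text{ for every }\zeta\perp a_v .
\end{equation}

\emph{Step 2.} The vectors $|a_v|^2\zeta'-(a_v\cdot\zeta')a_v$ parametrize $a_v^\perp$. So \eqref{one} is a system of polynomial equations over $\F$ in $T$, and it holds in $T^1$. The vector $p=q+\xi$ is arbitrary. Thus, for all $p\ne0$ and $\zeta\perp p$,
\[
G(A^1)\zeta=G(N)\zeta+(\delta^T\Delta^2N\zeta)\,p
\]
is a multiple of $\zeta$. Comparing $p$ with $-p$ shows that $\delta^T\Delta^2N=0$ and that $G(N)$ is scalar. Hence $\Delta N=\Pi\Delta A$, where $\Pi$ is the orthogonal projection onto $(\Delta\delta)^\perp$. Therefore
\begin{equation}\label{two}
|\Pi\Delta A\zeta|^2+(\tau\cdot\zeta)^2\text{ has the same value for all unit vectors }\zeta .
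\end{equation}

\emph{Step 3.} After multiplication by $|\Delta\delta|^2$, condition \eqref{two} is polynomial in $(T,c)$. As $c$ is free, it holds identically in $c$, so it holds in $T^t$. There the expression stays bounded as $t\to\infty$ when $\zeta\perp\xi$. It must then stay bounded for $\zeta=\xi/|\xi|$, which means that $t\,\Pi^t\Delta\delta$ is bounded. By \eqref{lead}, for a dense set of $\xi$ the line through $\Delta\delta^t$ tends to the line through $\Delta^3A\xi\ne0$. So $\Delta^3A\xi$ is parallel to $\Delta\delta$ for these $\xi$, and $A$ has rank one.

\emph{Step 4.} By \eqref{inv}, $A+\delta\xi^T$ has rank at most one for all $\xi$. Taking $\xi$ outside the row space of $A$ shows that the columns of $A$ are multiples of $\delta$. So $\Pi\Delta A=0$. Now \eqref{two} says that $(\tau\cdot\zeta)^2$ is constant on the unit sphere of $\R^{m+1}$, which is false.\qed
\end{proof}

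\subsection*{Reaching a Kink}
We next use the matched layers to supply inputs to the tail. For $e\in\R^m$, let $\Gamma(x,e)$ be the gradient of $e\cdot y(x)$ with respect to $\hat M_1,\dots,\hat M_{\ell-1}$. It will describe the side effect of a step on those layers.

\begin{lemma}\label{prepare}
Let $s$ be typical, let $C>0$, and let $y^0\in\R^m$ have no zero entry. Let $r\in\{\alpha,1\}^m$ be the vector of slopes of $\sigma$ at $y^0$, and let $\gamma>0$ be sufficiently small. SGD leads from $s$ to a typical state $s'$, with the layers from $\ell$ on unchanged, at which there is a segment $[x^-,x^+]$ of inputs with these properties.
\begin{enumerate}
\item[(a)] No neuron of the quotient layers $1,\dots,\ell-1$ vanishes on the segment. In particular, $y$ is affine on it.
\item[(b)] The pair $(y(x^-),y(x^+))$ is free over $\F(T)$ and is as close as we wish to $(y^0-\gamma r,\,y^0+\gamma r)$.
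\item[(c)] For $x$ in the segment and $|e|\le C$, adding the lift of $\Gamma(x,e)$ to both networks of $s'$ gives a state whose size $\|\cdot\|_{\ell-1}$ is bounded in terms of $\|s\|_{\ell-1}+|y^0|+C$ alone.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\ell=1$, take $s'=s$ and free endpoints. Otherwise let $\one$ denote all-ones vectors and $\mathbf e_1$ first basis vectors. Put $z^0_{\ell-1}=\sigma^{-1}(y^0)$, and $z_j^0=\one$ for $j<\ell-1$. For $j=\ell-1,\dots,1$, in this order, use (H4) to bring $\hat M_j$ close to
\[
X_j=\big[\,R_j\one\mathbf e_1^T\quad z_j^0-R_j\one\,\big].
\]
This matrix maps $(1+t)\one$ to $z_j^0+R_jt\one$. The $X_j$ therefore send the inputs $(1+t)\one$ with $|t|\le\gamma/(R_1\cdots R_{\ell-1})$ onto the segment between $y^0\pm\gamma r$. No neuron vanishes on the way, and the inputs of these layers have entries in $(0,2)$.

Choose $R_j$ at least $256$ times the bound on the current state given by the earlier uses of (H4). The component of $\Gamma(x,e)$ in layer $j$ is bounded in terms of $C$ and $R_{j+1},\dots,R_{\ell-1}$. Let $R_j$ also exceed this bound by $2$. The rows of $\hat W_j$ then have length at least $1$ after $\Gamma(x,e)$ is added, which gives (c). The bounds in (H4) do not depend on the accuracies. We can thus fix all the $R_j$ first, and then take the accuracies fine enough for (a) and for the approximation in (b).

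Finally, perturb $(x^-,x^+)$ so that it is free over $\F(s')$. Then the tuple $(x^-,x^+,\hat M_1,\dots,\hat M_{\ell-1})$ is free over $\F(T)$. With the pattern of the early layers fixed, $(y(x^-),y(x^+))$ is its image under a surjective polynomial map over $\F$. So this pair is free too.\qed
\end{proof}

Group the hidden neurons $v$ of layer $\ell$ with $a_v\ne0$, from both networks, into \emph{classes} of proportional rows. For now the ratios may have either sign. The classes are the same at all typical states. By Lemma~\ref{nondeg}(b), regular steps preserve the ratios within a class. By Lemma~\ref{typical}(b), these ratios are constants in $\F$.

A class $K$ defines the hyperplane $H_K=\{y:a_v\cdot\tilde y=0\}$, where $v\in K$. By Lemma~\ref{nondeg}(b), the points with no zero entry are dense in $H_K$, and every $r\in\{\alpha,1\}^m$ is transversal to $H_K$. Apply Lemma~\ref{prepare} to such a point $y^0\in H_K$. The image of the resulting segment crosses $H_K$ at a point $y^*=y(x^*)$, as close to $y^0$ as we wish. Let $D^+$ and $D^-$ be the patterns on the segment immediately on the two sides of $x^*$.

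\begin{lemma}\label{cross}
The patterns $D^+$ and $D^-$ occur, and they differ exactly on $K$.
\end{lemma}
\begin{proof}
At a point of the segment with rational barycentric coordinates, $y$ is free over $\F(T)$. An affine function over $\F(T)$ that vanishes there is identically zero. Going through the layers in order, and using Lemma~\ref{prepare}(a), we see that the pattern is constant near that input. So $D^+$ and $D^-$ occur.

The neurons of $K$ change sign at $x^*$. Conversely, suppose the patterns differ at $w$. Then $w$ lies in the tail, is positive on one side, and vanishes at $x^*$. With the pattern of that side, $z_w$ and $z_v$ are nonzero affine functions of $y$ over $\F(T)$, for $v\in K$. They have a common zero on the line through the points $y^\pm=y(x^\pm)$, so
\[
z_w(y^-)z_v(y^+)=z_w(y^+)z_v(y^-).
\]
By freeness this is an identity in $y^\pm$. Thus the two functions are proportional, and Lemma~\ref{nondeg}(c) gives $w\in K$.\qed
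\end{proof}

A \emph{turn} replaces a vector $a\in\R^{m+1}$ by $a+\lambda\tilde y$, where $\tilde y=(y,1)$ is orthogonal to $a$. Steps at a kink will act on rows by turns.

\begin{lemma}\label{turns}
Let $a=(\mathbf w,b)$ with $\mathbf w\ne0$, and let $|a'|\ge256|a|$. Then $a'$ is obtained from $a$ by at most $12+2\log_2(|a'|/|a|)$ turns, each with $|\lambda|\le|a'|$ and $|y|\le2+|b|/|\mathbf w|$.
\end{lemma}
\begin{proof}
Write directions as $(\mathbf u\cos\psi,\sin\psi)$ with $|\mathbf u|=1$, and call $\psi$ the latitude. A turn through an angle $\chi<\pi/2$ multiplies the length by $1/\cos\chi$. Lengths never decrease, which gives the bound on $\lambda$. A turn along a meridian, starting at latitude $\psi$, has $|y|=|\tan\psi|$.

Two meridian turns through at most $\pi/4$ bring $a$ to the equator. Two more lead from a suitable point of the equator to the direction of $a'$. These four multiply the length by at most $4$.

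It remains to connect two points of the equator. If $m=1$, three turns through $\pi/3$ pass over the pole, with factor $8$. If $m\ge2$ and $\mathbf u\cdot\mathbf u'\ge1/2$, the turn from direction $(\mathbf u,0)$ to $(\mathbf u',1)$ has $y=\mathbf u'-(\mathbf u\cdot\mathbf u')\mathbf u$. A meridian turn then leads to $(\mathbf u',0)$. This pair has factor at most $4$, and three pairs suffice.

The total factor is at most $256$. We supply the missing factor on the equator, by pairs of opposite meridian turns through at most $\pi/4$. Each pair gives any factor in $[1,2]$.\qed
\end{proof}

\begin{lemma}\label{induct}
If layer $\ell$ is hidden in at least one network, then it is matched.
\end{lemma}
\begin{proof}
There is at least one class, since $\omega_\ell\ne0$. Fix a class $K$, and take $x^*$ and $D^\pm$ as in Lemma~\ref{cross}. The two patterns agree after layer $\ell$. So they give the same forms $\beta_v$ for $v\in K$, and these are nonzero by Lemma~\ref{nondeg}(a).

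\emph{The ratios are positive.} Let $u,v\in K$ and $a_u=\kappa a_v$. Then $\delta_u=\kappa\delta_v$ for both patterns. If $\kappa<0$, these equations read $\alpha\beta_u=\kappa\beta_v$ and $\beta_u=\alpha\kappa\beta_v$, which force $\alpha^2=1$. So $\kappa>0$ and $\beta_u=\kappa\beta_v$. We can therefore write
\[
a_v=\rho_va,\qquad\beta_v=\rho_v\hat\beta\qquad(v\in K),
\]
with positive $\rho_v\in\F$. Let $\rho$ and $\rho'$ be the vectors of these factors in the two networks, extended by zero outside $K$. Let $D^+$ be the pattern on the side where $a\cdot\tilde y>0$.

\emph{The class has equal weight in both networks.} Changing $D^-$ to $D^+$ changes the affine function $c\cdot z_k$ of the first network by
\[
(1-\alpha)\,|\rho|^2\,\hat\beta(c)\;a\cdot\tilde y .
\]
For the second network the same formula holds with $|\rho'|^2$. The outputs agree on both sides of $x^*$, so $|\rho|=|\rho'|$. In particular, layer $\ell$ is hidden in both networks.

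Rescale so that $|\rho|=|\rho'|=1$. As $K$ runs over the classes, let $\rho$ and $\rho'$ be the columns of $P_\ell$ and $P'_\ell$, and let $a$ be the rows of $\hat M_\ell$. These rows are nonzero and pairwise nonproportional.

\emph{Proof of (H1) and (H2).} The first equation in \eqref{lump} holds by construction. For any occurring pattern, Lemma~\ref{nondeg}(b) gives $\delta_\ell\in\ran P_\ell$. The pattern is constant on each class, so $\beta_\ell\in\ran P_\ell$. The same holds in the second network, which proves (H2).

The vectors $\delta_\ell$ for $D^+$ and $D^-$ differ by $\lambda\rho$, where $\lambda=(1-\alpha)\hat\beta(c)$ can be any real number. By (H2) at layer $\ell-1$, or trivially if $\ell=1$, it follows that $W_\ell^T\rho\in\ran P_{\ell-1}$. This is a polynomial condition over $\F$, so it holds at all typical states. Taking all classes together,
\[
W_\ell^TP_\ell=P_{\ell-1}P_{\ell-1}^TW_\ell^TP_\ell=P_{\ell-1}\hat W_\ell^T .
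\]
The second network is treated in the same way.

\emph{A step that performs a turn.} Let $s'$ be the state given by Lemma~\ref{prepare}. Choose two inputs on the segment with pattern $D^+$ and two with pattern $D^-$. The point $x^*$ is an affine combination of either pair. Since $g_D$ is affine in $x$ and linear in $c$, one regular step on these four inputs can add
\[
g_{D^+}(s',x^*,c)-g_{D^-}(s',x^*,c).
\]
If $B>4$, we repeat inputs with $c_i=0$. By continuity the two patterns give the same $h_j$ at $x^*$. They also give the same $\delta_j$ for $j>\ell$. So the layers after $\ell$ do not change. In both networks, the remaining increment is the lift of the following: add $\lambda\tilde y^*$ to row $K$ of $\hat M_\ell$, and add $\Gamma(x^*,\lambda\mathbf w)$ to the earlier layers. Here $\mathbf w$ is row $K$ of $\hat W_\ell$.

\emph{The new state $s''$ is typical,} provided that $\lambda$ is transcendental over $\F(s',x^*)$. Indeed, Lemma~\ref{typical}(a) and (F1) give $I_\F(s'')=I$, and the function is nonconstant by Lemma~\ref{overlap}. It remains to show $\mu(s'')\ge\mu(s')$.

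Suppose $Q,Q'$ lump the networks of $s''$ to a common quotient. Let $V_j$ be the range of $\binom{Q_j}{Q'_j}$, which is a block space. We claim that $V_j$ contains the range of $\binom{P_j}{P'_j}$ for $j\le\ell$. This is clear for $j=0$. If it holds for $j-1$, the first equation in \eqref{lump} shows that $V_j$ contains the columns of $\binom{P_j}{P'_j}\hat M_j$. The rows of $\hat M_j$ are nonzero and pairwise nonproportional. So the least block space containing those columns is the range of $\binom{P_j}{P'_j}$, which proves the claim.

Consequently $s''-s'=(\Lambda_Q(Y),\Lambda_{Q'}(Y))$ for a single tuple $Y$. By \eqref{lift}, $Q,Q'$ also give a common quotient at $s'$, as required.

\emph{Proof of (H4).} Treat the rows of $\hat M_\ell$ one at a time, following the turns of Lemma~\ref{turns}. For each turn, choose $y^0$ on the current hyperplane, with no zero entry and close to the prescribed $y$. Apply Lemma~\ref{prepare} with $C=(|X|+1)^2$. Then take the step above, with a transcendental $\lambda$ close to the prescribed one. The hyperplane depends continuously on the row, so the final error can be made arbitrarily small. The number of turns and their parameters are bounded in terms of $\|s\|_\ell+|X|$. Iterating Lemma~\ref{prepare}(c) therefore gives $\Phi_\ell$.

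\emph{Proof of (H3).} Suppose a polynomial over $\F$ in $\hat M_\ell$ and the later layers vanishes at a typical state. Then it vanishes at all typical states. With the later layers fixed, (H4) shows that it vanishes on an open set of values of $\hat M_\ell$. So it is zero as a polynomial in $\hat M_\ell$.\qed
\end{proof}

\subsection*{The Output Layer}
\begin{proof}[of Theorem~\ref{complete}]
One direction is Theorem~\ref{sound}. For the other, Lemma~\ref{induct} shows that the two networks have the same depth $k$ and that all their hidden layers are matched.

Take $\ell=k$. The outputs $A\tilde y$ and $A'\tilde y$ agree at a point $y(x)$ that is free over $\F(T)$, so $A=A'$. Call this matrix $\hat M_k$. The second equation in \eqref{lump} at layer $k$ follows from (H2) at layer $k-1$, and is trivial if $k=1$. So a typical state $s$ has a common quotient, and $\mu(s_0)\le\mu(s)<\infty$. By Theorem~\ref{minimal}, $\theta_0$ and $\theta'_0$ have the same minimal quotient.\qed
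\end{proof}

\begin{proof}[of Theorem~\ref{reach}]
Theorem~\ref{sound} gives the inclusions in (a) and (b), and lets us assume that $\theta$ is its own minimal quotient. Take $s_0=(\theta,\theta)$. Then $\mu(s_0)$ is the number of hidden neurons of $\theta$. So the matrices $P_j$ found above are permutations, and we may take them to be identities.

We first extend (H4) to the output layer. Apply Lemma~\ref{prepare} with $\ell=k$. A step at one input $x$ of the segment adds $c\,\tilde y(x)^T$ to $M_k$, and $\Gamma(x,W_k^Tc)$ to the other layers. As in Lemma~\ref{induct}, the result is typical if $c$ is multiplied by a suitable transcendental number near $1$. Fix $m+1$ affinely independent points $y^0$ with no zero entry. Every change of $M_k$ is a sum of $m+1$ matrices $c\,(\tilde y^0)^T$, one for each point. So (H4) holds for $j=k$ and every target $X$, with $\|s\|_{k-1}$ in place of $\|s\|_k$. Then (H3) follows as before.

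(a) By (H3), the parameters of a network in a typical state are free over $\F$. By the Tarski--Seidenberg theorem, the networks reachable in a given number of steps form a semialgebraic set defined over $\F$. One of these sets contains a free point, and hence a neighbourhood of that point.

(b) Let $\theta^*$ have the architecture of $\theta$. By density we may assume that its biases have no zero entry. Let $\kappa_0=\kappa_k=1$ and $\kappa_1,\dots,\kappa_{k-1}\ge1$. The matrices
\[
X_j=\big[\,\kappa_j\kappa_{j-1}^{-1}W_j^*\quad\kappa_jb_j^*\,\big]
\]
compute $\sem{\theta^*}$. Whatever $\kappa_{j-1}$ is, we have $|X_j|\le\kappa_j|\theta^*|$, and the rows of $X_j$ have length at least $\kappa_j\min_v|b_v^*|$.

Apply (H4) for $j=k,\dots,1$. The bound on the state just before layer $j$ is treated depends only on the starting typical state, $|\theta^*|$ and $\kappa_{j+1},\dots,\kappa_k$. So we can fix $\kappa_{k-1},\dots,\kappa_1$ in this order, each large enough for (H4) to apply. This gives reachable networks arbitrarily close to $(X_1,\dots,X_k)$. Their functions converge locally uniformly to $\sem{\theta^*}$.\qed
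\end{proof}

\section{Conclusion}\label{concl}
For nonconstant LeakyReLU networks, the minimal quotient under proportional strict lumpability plays the role of the minimal automaton. It is a complete invariant of behaviour under SGD, it is the unique smallest network with that behaviour, and it can be computed efficiently. Its architecture determines which functions the network can ever learn.

We leave two questions open. The first concerns plain ReLU. Theorems~\ref{sound} and~\ref{minimal} hold for $\alpha=0$, but Theorem~\ref{complete} fails as stated: a neuron with zero incoming weights and negative bias never fires, yet it survives in the quotient. We do not know whether lumping becomes complete once permanently silent neurons are deleted. The second question is quantitative. Our proofs use specially chosen data, and they give no polynomial bound on the number or magnitude of the examples needed to tell two networks apart.

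\end{document}
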